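\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\brho}{\boldsymbol{\rho}}
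\newcommand{\tY}{\tilde{\mathbf{Y}}}
\newcommand{\tZ}{\tilde{\mathbf{Z}}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\csk}{C_{\mathrm{csk}}}

\title{The Exact Square-Root-Law Capacity Region for Covert Secret Key Generation over Discrete Multiple Access Channels with One-Way Discussion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several transmitters share a discrete memoryless multiple access channel. Each wants a secret key with the receiver, and a warden must not detect the protocol. The transmitters may talk in public, while the receiver is silent. For two users with binary inputs, Zhang, Zhou and Zhang (2025) gave inner and outer bounds on the capacity region. We determine the region under their secrecy and covertness metrics, for any number of users and any finite alphabets, assuming absolute continuity and that the users cannot imitate the idle channel. The formula is single-letter. For binary inputs, it shows exactly when the known inner bound is tight, and that the known outer bound is loose unless it is zero. Key rates can be positive when the known inner bound is zero. Allowing an average error probability $\varepsilon<1$ enlarges the region by exactly the factor $1/(1-\varepsilon)$. Finally, if the two outputs of the idle channel are independent, the known outer bound is the capacity region of a different model, in which the receiver may speak after the last channel use.
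\end{abstract}

\section{Introduction}
Maurer \cite{Maurer} and Ahlswede and Csisz\'ar \cite{AC} showed that a noisy channel and a public link allow two parties to agree on a key that is hidden from an eavesdropper. If only the transmitter speaks in public, the key capacity equals the secrecy capacity of the wiretap channel \cite{AC}. Attaining it generally requires a prefix channel, that is, noise added on purpose by the encoder \cite{CK}. The multiple access channel (MAC) is much less understood \cite{CN}. One difficulty is that a user can protect another user by jamming the eavesdropper \cite{TekinYener}.

Covertness asks in addition that a warden cannot tell whether the channel is in use. The number of nats that can be sent in $n$ channel uses is then typically of order $\sqrt n$ \cite{Bash}. The optimal constants are known for point-to-point channels \cite{WWZ,Bloch} and for the binary-input MAC \cite{AB}. Covert codes may consume a shared key, which led Tahmasbi and Bloch \cite{TB17,TB20} to introduce \emph{covert secret key (CSK) generation}. Their model has one transmitter, and the receiver sends the public messages.

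Zhang, Zhou and Zhang \cite{ZZZ} formulated CSK generation over a two-user binary-input MAC with a silent receiver. Let $P_0$ and $Q_0$ be the output distributions at the receiver and the warden when both users are idle. Let $P_i$ and $Q_i$ be the distributions when only user $i$ is active. The inner and outer bounds in \cite[Theorem 1]{ZZZ} are the unions, over probability vectors $\brho=(\rho_1,\rho_2)$, of the rectangles
\begin{align}
R_i&\le \rho_i\kappa(\brho)\{D(P_i\|P_0)-D(Q_i\|Q_0)\}^+,\quad i=1,2,\label{eq:oldin}\\
R_i&\le \rho_i\kappa(\brho)D(P_i\|P_0),\quad i=1,2,\label{eq:oldout}
\end{align}
respectively, where $\kappa$ is defined in \eqref{eq:chi}. Tightening these bounds is the first open problem listed in \cite{ZZZ}. To our knowledge, the gap has not been narrowed since.

The difference of divergences in \eqref{eq:oldin} goes back to Bloch's analysis of covert and secret communication \cite[Section VII-C]{Bloch}. Kimelfeld, Bash and Pereg \cite{KBP} determined the covert secrecy capacity of binary-input classical-quantum channels. In their model the receiver must also decode the randomness of the encoder, which rules out a prefix channel. Other recent work treats covert broadcast channels with an ample shared key \cite{SW1,SW2}, and MACs on which positive covert rates are possible \cite{ZWA}. These results do not determine the region of \cite{ZZZ}.

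\subsection{Main Contributions}
We determine the CSK capacity region under assumptions (A1)--(A3) below, which cover all channels allowed by the hypotheses of \cite{ZZZ}. For binary inputs, the correct coefficient of $\rho_i\kappa(\brho)$ is
\begin{align}
\Gamma_i:=\sup_{0<p\le1}\frac{D\big((1-p)P_0+pP_i\,\|\,P_0\big)-D\big((1-p)Q_0+pQ_i\,\|\,Q_0\big)}{p}.\label{eq:Gamma}
\end{align}
The inner bound \eqref{eq:oldin} uses only the endpoints $p=1$ and $p\to0$. Theorem \ref{thm:main} gives the region for any number of users, any finite alphabets and any average error probability $\varepsilon\in[0,1)$. Theorem \ref{thm:final} shows that \eqref{eq:oldout} becomes the capacity region if the receiver may speak after the transmission, provided that the two outputs of the idle channel are independent.

The main work is in the converse. We show that public coordination cannot make the users transmit simultaneously, except on a negligible number of channel uses. We then show that, for this reason, a user gains essentially no cover from the signals of the others. Each key is therefore limited by a single-user inequality, which we prove by the telescoping method of Csisz\'ar and K\"orner \cite{CK}.

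The achievability proof combines known ideas. It applies a prefix channel \cite{CK} to sparse resolvability codes \cite{Bloch,AB}. Randomized pulses were used for secrecy per unit cost in \cite{ELG}, and rare auxiliary symbols were used for covert broadcasting in \cite{SW1,SW2}. That a non-vanishing average error increases covert throughput was observed in \cite[Appendix A]{TB19}, and bounds for Gaussian channels appear in \cite{BLB}. We use the same device of staying idle with positive probability, and show that it is optimal in the present problem.

\subsection{Organization of the Paper}
Section \ref{sec:model} describes the model and Section \ref{sec:results} states the results. Sections \ref{sec:ach} and \ref{sec:con} prove the two directions of Theorem \ref{thm:main}, and Section \ref{sec:conc} lists open questions. The appendices prove the lemmas, the corollary and Theorem \ref{thm:final}.

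\section{Problem Formulation}\label{sec:model}
\subsection*{Notation}
Logarithms are natural, and we read \eqref{eq:oldin} and \eqref{eq:oldout} in nats. We write $[n]=\{1,\dots,n\}$, $\bbR_+=[0,\infty)$ and $\{x\}^+=\max\{x,0\}$. For a nonnegative vector $\lambda$, $|\lambda|$ is the sum of its entries. The set of distributions on $\calX$ is $\calP(\calX)$, and $P^{\mathrm U}$ denotes a uniform distribution. We use $D(P\|Q)$ for relative entropy, $D(P_{B|A}\|Q|P_A)$ for its conditional version, $\chi^2(P\|Q)$ for the chi-squared divergence, and $\bbV(P,Q)=\frac12\|P-Q\|_1$. The binary entropy function $H_b$ satisfies $H_b(u)\le2\sqrt u$. The subscript $-i$ refers to all users other than $i$. The letter $C$ denotes a finite constant that depends only on the channel, and $\xi$ denotes a positive constant that does not depend on $n$. Both may change from line to line.

\subsection{Covert Secret Key Generation}
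There are $m\ge1$ users, indexed by $\calU=[m]$, a receiver Charlie and a warden Willie. User $i$ has the finite input alphabet $\calX_i=\{0\}\cup\calA_i$, where $0\notin\calA_i$ is the innocent symbol and $\calA_i\neq\emptyset$. A memoryless channel $W_{YZ|X_\calU}$ with finite output alphabets delivers $Y\in\calY$ to Charlie and $Z\in\calZ$ to Willie. The two outputs may be dependent given the inputs. Fix a finite public alphabet $\calF$ with $|\calF|\ge2$. The next definition is \cite[Definition 1]{ZZZ}, written for $m$ users.

\begin{definition}\label{def:protocol}
In an $(n,M_\calU)$ protocol $\calC$, the users and Charlie hold independent finite-valued random variables $\Omega_1,\dots,\Omega_m,\Omega_{\mathrm C}$, and proceed as follows.
\begin{itemize}
\item At time $t\in[n]$, user $i$ sends a channel input $X_{i,t}$ and a public message $F_{i,t}\in\calF$. Both are functions of $\Omega_i$ and of all public messages sent before time $t$.
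\item User $i$ computes a key $K_i\in[M_i]$ from $\Omega_i$ and the collection $\bF$ of all public messages.
\item Charlie computes $\hat K_i\in[M_i]$, $i\in\calU$, from $\Omega_{\mathrm C}$, $\bF$ and his outputs $\bY$.
\end{itemize}
\end{definition}
We write $\bX_i$ for the inputs of user $i$ and $\bZ$ for Willie's outputs.

\subsection{Performance Metric}
Let $P_0$ and $Q_0$ be the distributions of $Y$ and $Z$ when all inputs are $0$. Let $P_{i,a}$ and $Q_{i,a}$ be their distributions when user $i$ sends $a$ and all others send $0$. We assume the following throughout.
\begin{itemize}
\item[(A1)] $P_0$ and $Q_0$ have full support.
\item[(A2)] $Q_0$ is not a convex combination of $\{Q_{i,a}:i\in\calU,\ a\in\calA_i\}$.
\item[(A3)] If independent inputs $X_1,\dots,X_m$ produce $Z\sim Q_0$, then they all equal $0$ almost surely.
\end{itemize}
Once output symbols that never occur are deleted, (A1) is the absolute continuity assumption of \cite{ZZZ}. Both (A2) and (A3) hold if $Q_0$ is outside the convex hull of $\{W_{Z|X_\calU=x}:x\ne0\}$, so they follow from the other assumption of \cite{ZZZ}.

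We use the metrics of \cite{ZZZ}. A protocol is an $(n,M_\calU,\varepsilon,\delta,\tau)$ protocol if
\begin{align}
P_{\mathrm e}(\calC)&:=\Pr\{\hat K_\calU\ne K_\calU\}\le\varepsilon,\label{eq:rel}\\
S(\calC)&:=D\big(P_{K_\calU\bF\bZ}\,\|\,P^{\mathrm U}_{K_\calU}\times P^{\mathrm U}_{\bF}\times P_{\bZ}\big)\le\delta,\label{eq:sec}\\
L(\calC)&:=D(P_{\bZ}\|Q_0^n)\le\tau.\label{eq:cov}
\end{align}

\begin{definition}\label{def:region}
Let $\varepsilon\in[0,1)$. A tuple $R_\calU\in\bbR_+^m$ is $\varepsilon$-achievable if there are $(n,M_{\calU,n},\varepsilon_n,\delta_n,\tau_n)$ protocols with $\limsup_n\varepsilon_n\le\varepsilon$, $\delta_n\to0$, $\tau_n\to0$, $n\tau_n\to\infty$ and
\begin{align}
\liminf_{n\to\infty}\frac{\log M_{i,n}}{\sqrt{n\tau_n}}\ge R_i,\quad i\in\calU.
\end{align}
The closure of the set of such tuples is $\csk(\varepsilon)$, and $\csk:=\csk(0)$.
\end{definition}

\begin{remark}\label{rem:def}
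In place of $n\tau_n\to\infty$, \cite{ZZZ} requires $\log M_{i,n}=\omega(\log n)$ for every $i$. That requirement implies ours, as shown at the end of Section \ref{sec:con}, and our codes meet it whenever all rates are positive. Our region is convex. Hence the two definitions agree whenever $\csk$ has nonempty interior, and our converse always applies to both. Definition \ref{def:region} also admits users who generate no key.
\end{remark}

\section{Result and Discussions}\label{sec:results}
\subsection{Covert Secret Key Generation}
We identify a distribution on $\calX_i$ with its restriction to $\calA_i$, which is a point of $\Delta_i:=\{p\in\bbR_+^{\calA_i}:|p|\le1\}$. For $p\in\Delta_i$, let $P_{i,p}:=(1-|p|)P_0+\sum_ap(a)P_{i,a}$, and define $Q_{i,p}$ in the same way. For $p\in\Delta_i$ and $\lambda_i\in\bbR_+^{\calA_i}$, set
\begin{align}
g_i(p)&:=D(P_{i,p}\|P_0)-D(Q_{i,p}\|Q_0),\\
G_i(\lambda_i)&:=\sup\Big\{\sum_v\beta_vg_i(p_v):\ \beta_v>0,\ p_v\in\Delta_i,\ \sum_v\beta_vp_v\le\lambda_i\Big\}.\label{eq:G}
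\end{align}
The supremum is over finite, possibly empty, families, and the last inequality is entrywise.

Let $\calA$ be the disjoint union of the sets $\calA_i$. For $\blam=(\lambda_1,\dots,\lambda_m)\in\bbR_+^{\calA}$ and $\brho=(\rho_1,\dots,\rho_m)\in\calP(\calA)$, define
\begin{align}
\zeta_{\blam}:=\sum_{i\in\calU}\sum_{a\in\calA_i}\lambda_i(a)(Q_{i,a}-Q_0),\qquad
\chi(\blam):=\sum_z\frac{\zeta_{\blam}(z)^2}{Q_0(z)},\qquad
\kappa(\brho):=\sqrt{\frac2{\chi(\brho)}}.\label{eq:chi}
\end{align}
By (A2), $\kappa(\brho)$ is finite. Finally, let
\begin{align}
\calR^*:=\bigcup_{\brho\in\calP(\calA)}\big\{R_\calU\in\bbR_+^m:\ R_i\le\kappa(\brho)G_i(\rho_i)\text{ for all }i\in\calU\big\}.\label{eq:Rstar}
\end{align}

\begin{theorem}\label{thm:main}
Under (A1)--(A3), for every $\varepsilon\in[0,1)$,
\begin{align}
\csk(\varepsilon)=\frac1{1-\varepsilon}\,\calR^*.
\end{align}
\end{theorem}
Achievability is proved in Section \ref{sec:ach} and the converse in Section \ref{sec:con}. For binary inputs, write $P_i=P_{i,1}$ and $Q_i=Q_{i,1}$. The case $m=2$ of the following corollary is the problem of \cite{ZZZ}.

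\begin{corollary}\label{cor:binary}
Assume (A1)--(A3) and $\calX_i=\{0,1\}$ for all $i$. With $\Gamma_i$ as in \eqref{eq:Gamma},
\begin{align}
\csk=\bigcup_{\brho\in\calP(\calU)}\big\{R_\calU\in\bbR_+^m:\ R_i\le\rho_i\kappa(\brho)\Gamma_i\text{ for all }i\in\calU\big\}.
\end{align}
\begin{enumerate}[i)]
\item The inner bound \eqref{eq:oldin} equals $\csk$ if and only if each user $i$ satisfies at least one of two conditions: $g_i(p)\le0$ for all $p\in[0,1]$, or $I(X_i;Y|X_{-i}=0)\ge I(X_i;Z|X_{-i}=0)$ for all distributions of $X_i$.
\item The outer bound \eqref{eq:oldout} is strictly larger than $\csk$ unless $P_i=P_0$ for all $i$.
\end{enumerate}
\end{corollary}
The proof is in Appendix \ref{app:cor}.

Several comments are in order. Firstly, \eqref{eq:Rstar} is a finite-dimensional optimization, since $|\calA_i|$ terms suffice in \eqref{eq:G} by Lemma \ref{lem:basic}. It involves the channel only through inputs in which at most one user is active. The users interact only through $\chi$, where their effects on Willie's output may partly cancel.

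Secondly, public discussion among the transmitters is useless when $\varepsilon=0$. Our scheme for this case fills the public channel with independent uniform symbols. When $\varepsilon>0$, it uses the public channel for one common coin toss.

Thirdly, the region for $\varepsilon=0$ is insensitive to the details of Definition \ref{def:region}. Both proofs work for any prescribed $\tau_n$ with $\tau_n=o(n)$ and $n\tau_n=\omega(\log^2n)$, including a constant. The converse needs only $\delta_n=o(\sqrt{n\tau_n})$. The region is also unchanged if $L(\calC)$ is replaced by the metric $D(P_{\bF\bZ}\|P^{\mathrm U}_\bF\times Q_0^n)$ of \cite{TB20}, which is never smaller than $L(\calC)$ and equals it for our scheme. In contrast, the achievability proofs for $\varepsilon>0$ and for Theorem \ref{thm:final} use $\tau_n\to0$ and the specific metrics \eqref{eq:sec}--\eqref{eq:cov}.

In the following examples there are two users and all alphabets are binary. We list the probability of output $1$ for the inputs $(0,0),(1,0),(0,1),(1,1)$, in this order.

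\begin{example}
Take $(0.01,0.2,0.2,0.2)$ for Charlie and $(0.5,0.95,0.95,0.95)$ for Willie. Then $\chi(\brho)=0.81$ for all $\brho$, $D(P_i\|P_0)\approx0.429$ and $D(Q_i\|Q_0)\approx0.495$. The inner bound \eqref{eq:oldin} is the single point $(0,0)$. However, $p=0.3$ in \eqref{eq:Gamma} gives $\Gamma_1=\Gamma_2>0.117$. The capacity region is the triangle $R_1+R_2\le\Gamma_1\sqrt{2/0.81}$, whose sum rate exceeds $0.18$.
\end{example}

\begin{example}
Take $(0.1,0.3,0.2,0.9)$ for Charlie and $(0.3,0.4,0.4,0.8)$ for Willie. This is \cite[Example 2]{ZZZ}, where time division attains the inner bound and its optimality was left open. For $y=P_{i,p}(1)\in[0.1,0.3]$ and $z=Q_{i,p}(1)\in[0.3,0.4]$,
\[
g_i''(p)=\frac{(P_i(1)-0.1)^2}{y(1-y)}-\frac{0.01}{z(1-z)}\ge0.
\]
Since $g_i(0)=0$, we get $\Gamma_i=g_i(1)$, so time division is optimal. The region is a triangle with intercepts approximately $0.85$ and $0.14$.
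\end{example}

\subsection{Covert Secret Key Generation with a Final Discussion}
We now let Charlie speak once the transmission is over. In a protocol \emph{with a final discussion}, all $m+1$ legitimate parties exchange finitely many further public messages $\bF'$ after time $n$, in a fixed order. Each message is a function of what its sender knows, and has a finite alphabet that may depend on $n$. The keys may depend on $\bF'$, and $(\bF,\bF')$ replaces $\bF$ in \eqref{eq:sec}. Let $\csk'(\varepsilon)$ be the resulting region.

Define $\calR_{\mathrm{out}}$ by \eqref{eq:Rstar} with $G_i$ replaced by
\begin{align}
\bar G_i(\lambda_i):=\sum_{a\in\calA_i}\lambda_i(a)D(P_{i,a}\|P_0).
\end{align}
For binary inputs, $\calR_{\mathrm{out}}$ is the outer bound \eqref{eq:oldout}.

\begin{theorem}\label{thm:final}
Assume (A1)--(A3) and $W_{YZ|X_\calU=0}=P_0\times Q_0$. For every $\varepsilon\in[0,1)$,
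\begin{align}
\csk'(\varepsilon)=\frac1{1-\varepsilon}\,\calR_{\mathrm{out}}.
\end{align}
A final discussion consisting of one message from Charlie suffices.
\end{theorem}
The proof is in Appendix \ref{app:final}. For one binary-input user and $\varepsilon=0$, this is the rate found in \cite{TB17,TB20}. It was noted in \cite[Remark 1]{ZZZ} that extending that scheme to a MAC leads to a broadcast resolvability problem. We avoid this problem by assigning each channel use to one user, publicly and at random.

\section{Achievability Proof of Theorem \ref{thm:main}}\label{sec:ach}
Each user draws a key and sends it with a sparse wiretap code over an auxiliary alphabet. We describe the underlying random process, then the code, and then the protocol.

\subsection{Covert Process}
We start with some elementary facts, which the converse also uses. An input $x_\calU$ is called a \emph{collision} if at least two of its entries are nonzero.

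\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}[i)]
\item If $X_\calU$ has marginals $\bp=(p_1,\dots,p_m)$ and is a collision with probability $q$, then $\|P_Z-Q_0-\zeta_\bp\|_1\le2(m+1)q$. For independent inputs, $q\le|\bp|^2/2$.
\item There is $\mu_0>0$ such that $\sqrt{\chi(\blam)}\ge\mu_0|\blam|$ for all $\blam\in\bbR_+^\calA$, and $\|P_Z-Q_0\|_1\ge\mu_0|\bp|$ for all independent inputs with marginals $\bp$.
\item $G_i$ is finite, nonnegative, positively homogeneous, concave and upper semicontinuous. The supremum in \eqref{eq:G} is attained with at most $|\calA_i|$ terms. Its value is unchanged if one requires $\sum_v\beta_vp_v=\lambda_i$.
\item $\calR^*$ is compact and convex, and
\begin{align}
\calR^*=\bigcup_{\blam:\,\chi(\blam)\le2}\{R_\calU\in\bbR_+^m:\ R_i\le G_i(\lambda_i)\text{ for all }i\}.\label{eq:Rlam}
\end{align}
The same holds for $\calR_{\mathrm{out}}$ with $\bar G_i$ in place of $G_i$.
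\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:basic}.

Fix $\blam$ and decompositions $\lambda_i=\sum_{v\in\calV_i}\beta_{i,v}p_{i,v}$, where $\calV_i$ is finite, $0\notin\calV_i$, $\beta_{i,v}>0$ and $p_{i,v}\in\Delta_i$. Put
\begin{align}
d_i^Y:=\sum_{v\in\calV_i}\beta_{i,v}D(P_{i,p_{i,v}}\|P_0),\qquad
d_i^Z:=\sum_{v\in\calV_i}\beta_{i,v}D(Q_{i,p_{i,v}}\|Q_0).
\end{align}
By Lemma \ref{lem:basic}, the decompositions can be chosen so that $d_i^Y-d_i^Z$ is arbitrarily close to $G_i(\lambda_i)$. Let $\alpha=\alpha_n\to0$ satisfy $n\alpha=\omega(\log n)$.

\begin{definition}[Prefixed Covert Process]
Let $V_1,\dots,V_m$ be independent, with $\Pr\{V_i=v\}=\alpha\beta_{i,v}$ for $v\in\calV_i$, and $V_i=0$ otherwise. User $i$ sends $X_i=0$ if $V_i=0$, and privately draws $X_i\sim p_{i,v}$ if $V_i=v\in\calV_i$. We write $Q$, with random variables as subscripts, for the resulting distributions of $(V_\calU,Y,Z)$. The process consists of $n$ independent copies of this experiment.
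\end{definition}

Define the information densities
\begin{align}
\imath_i:=\sum_{t=1}^n\log\frac{Q_{Y|V_i}(Y_t|V_{i,t})}{Q_Y(Y_t)},\qquad
\jmath_i:=\sum_{t=1}^n\log\frac{Q_{Z|V_\calU}(Z_t|V_{\calU,t})}{Q_{Z|V_{-i}}(Z_t|V_{-i,t})}.
\end{align}

\begin{lemma}\label{lem:process}
The prefixed covert process has the following properties.
\begin{enumerate}[i)]
\item $D(Q_Z\|Q_0)=\frac12\alpha^2\chi(\blam)+O(\alpha^3)$.
\item For each $\eta>0$ there is $\xi>0$ such that, for all $i$ and all large $n$,
\begin{align}
\Pr\{\imath_i\le(d_i^Y-\eta)n\alpha\}\le e^{-\xi n\alpha},\qquad
\Pr\{\jmath_i>(d_i^Z+\eta)n\alpha\}\le e^{-\xi n\alpha}.
\end{align}
\item If $n\alpha^2\to0$, then for every fixed $\pi\in(0,1]$,
\begin{align}
D\big((1-\pi)Q_0^n+\pi Q_Z^n\,\|\,Q_0^n\big)\le\big(\tfrac12\pi^2\chi(\blam)+o(1)\big)n\alpha^2.
\end{align}
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:process}.

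\subsection{Auxiliary Coding Scheme}
Fix $\eta>0$ and set
\begin{align}
M_i:=\big\lceil e^{(d_i^Y-d_i^Z-4\eta)n\alpha}\big\rceil,\qquad N_i:=\big\lceil e^{(d_i^Z+2\eta)n\alpha}\big\rceil.\label{eq:sizes}
\end{align}
User $i$ has codewords $\mathbf v_i(k,j)\in(\{0\}\cup\calV_i)^n$, indexed by $(k,j)\in[M_i]\times[N_i]$. The user draws $(K_i,J_i)$ uniformly and maps $\mathbf v_i(K_i,J_i)$ to channel inputs symbol by symbol, as in the covert process. Charlie estimates the keys from $\bY$. Let $\tilde P$ be the induced distribution.

\begin{lemma}\label{lem:code}
There is $\xi>0$ such that, for all large $n$, some codebooks and decoder satisfy
\begin{align}
\tilde P\{\hat K_\calU\ne K_\calU\}\le e^{-\xi n\alpha},\qquad
I_{\tilde P}(K_\calU;\bZ)\le e^{-\xi n\alpha},
\end{align}
and, for every $\pi\in(0,1]$,
\begin{align}
D\big((1-\pi)Q_0^n+\pi\tilde P_\bZ\,\|\,Q_0^n\big)\le D\big((1-\pi)Q_0^n+\pi Q_Z^n\,\|\,Q_0^n\big)+e^{-\xi n\alpha}.\label{eq:codecov}
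\end{align}
\end{lemma}
The proof is in Appendix \ref{app:code}.

\subsection{Key Generation Scheme}\label{sec:scheme}
Suppose that $\chi(\blam)<2$. Choose $\tau_n\to0$ with $n\tau_n=\omega(\log^2n)$, for example $\tau_n=1/\log n$. Then $e^{-\xi\sqrt{n\tau_n}}=o(\tau_n)$ for every $\xi>0$.

\emph{The case $\varepsilon=0$.} Use the code of Lemma \ref{lem:code} with $\alpha=\sqrt{\tau_n/n}$, and let all public messages be fresh uniform symbols. Then $P_{\mathrm e}(\calC)\to0$. Since $(K_\calU,\bF)$ is exactly uniform, $S(\calC)=I_{\tilde P}(K_\calU;\bZ)\to0$. By \eqref{eq:codecov} with $\pi=1$ and Claim i) of Lemma \ref{lem:process},
\begin{align}
L(\calC)\le\big(\tfrac12\chi(\blam)+o(1)\big)\tau_n\le\tau_n
\end{align}
for large $n$. By \eqref{eq:sizes}, the rates $\{d_i^Y-d_i^Z-4\eta\}^+$ are achievable. This paragraph needs only $\tau_n=o(n)$ in place of $\tau_n\to0$.

\emph{The case $\varepsilon>0$.} Fix an integer $r$ and a multiple $\pi\in[1-\varepsilon,1]$ of $|\calF|^{-r}$. The public messages are again fresh uniform symbols. All users are idle for the first $r$ channel uses, and the first $r$ messages of user $1$ determine a common bit $B$ with $\Pr\{B=1\}=\pi$. If $B=1$, the users run the code of Lemma \ref{lem:code} with length $n'=n-r$ and $\alpha=\pi^{-1}\sqrt{\tau_n/n}$. If $B=0$, they remain idle and still draw uniform keys.

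The error probability is at most $1-\pi+o(1)\le\varepsilon+o(1)$. By \eqref{eq:codecov} and Claim iii) of Lemma \ref{lem:process},
\begin{align}
L(\calC)\le\big(\tfrac12\pi^2\chi(\blam)+o(1)\big)n'\alpha^2+o(\tau_n)\le\tau_n
\end{align}
for large $n$. The pair $(K_\calU,\bF)$ is still uniform, so
\begin{align}
S(\calC)=I(K_\calU,\bF;\bZ)&\le D(P_{\bZ|K_\calU\bF}\|Q_0^n|P_{K_\calU\bF})\nonumber\\
&=\pi\big(I_{\tilde P}(K_\calU;\bZ)+D(\tilde P_\bZ\|Q_0^{n'})\big)=O(\tau_n)\to0.
\end{align}
Hence the rates $\pi^{-1}\{d_i^Y-d_i^Z-4\eta\}^+$ are $\varepsilon$-achievable.

Finally, let $\eta\to0$, $\pi\to1-\varepsilon$ and $d_i^Y-d_i^Z\to G_i(\lambda_i)$. Vectors with $\chi(\blam)=2$ are reached by scaling. By \eqref{eq:Rlam}, $(1-\varepsilon)^{-1}\calR^*\subseteq\csk(\varepsilon)$.

\section{Converse Proof of Theorem \ref{thm:main}}\label{sec:con}
For random input sequences $\bX_1,\dots,\bX_m$, define the expected composition $\bw=(w_1,\dots,w_m)\in\bbR_+^\calA$ and the expected number of collisions by
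\begin{align}
w_i(a):=\sum_{t=1}^n\Pr\{X_{i,t}=a\},\qquad c:=\sum_{t=1}^n\Pr\{X_{\calU,t}\text{ is a collision}\}.\label{eq:wc}
\end{align}
We use three lemmas, all proved in Appendix \ref{app:converse}. The first limits what public coordination can do.

\begin{lemma}\label{lem:structure}
Consider an $(n,M_\calU,\varepsilon,\delta,\tau)$ protocol, with or without a final discussion, and put $\sigma:=\delta+\tau$. Then $\Omega_1,\dots,\Omega_m$ are conditionally independent given $\bF$, and
\begin{align}
c\le C\sigma,\qquad \sqrt{\chi(\bw)}\le\big(1+C\sqrt{\tau/n}\big)\sqrt{2n\tau}+C\sigma.\label{eq:structure}
\end{align}
\end{lemma}

Fix a user $i$. Its \emph{solo outputs} $(\tY,\tZ)$ are obtained by feeding $\bX_i$ to an independent copy of the channel, with all other inputs set to $0$. The second lemma says that, when collisions are rare, the other users neither help Charlie to learn about user $i$ nor hide user $i$ from Willie.

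\begin{lemma}[Decoupling]\label{lem:decouple}
Let $J$ be finite-valued, let $(J,\bX_i)$ be independent of $\bX_{-i}$, and let the channel generate $(\bY,\bZ)$ from the inputs alone. Then
\begin{align}
I(J;\bY,\bX_{-i})&\le I(J;\tY)+C\sqrt{c|\bw|},\label{eq:decY}\\
D(P_{\tZ}\|Q_0^n)&\le D(P_\bZ\|Q_0^n)+C\sqrt{c|\bw|}.\label{eq:decZ}
\end{align}
\end{lemma}

The third lemma concerns one user only.

\begin{lemma}[Single-Letterization]\label{lem:single}
For every distribution of $\bX_i$,
\begin{align}
D(P_{\tY}\|P_0^n)\le D(P_{\tZ}\|Q_0^n)+G_i(w_i).
\end{align}
\end{lemma}

Now take an $(n,M_\calU,\varepsilon,\delta,\tau)$ protocol as in Definition \ref{def:protocol}. The secrecy metric splits as
\begin{align}
S(\calC)=D\big(P_{K_\calU\bF}\|P^{\mathrm U}_{K_\calU}\times P^{\mathrm U}_\bF\big)+I(K_\calU,\bF;\bZ).\label{eq:split}
\end{align}
The first term gives $H(K_i|\bF)\ge\log M_i-\delta$. The second gives
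\begin{align}
D(P_{\bZ|K_i\bF}\|Q_0^n|P_{K_i\bF})=I(K_i,\bF;\bZ)+L(\calC)\le\sigma.\label{eq:condcov}
\end{align}

By Lemma \ref{lem:structure}, $(K_i,\bX_i)$ is independent of $\bX_{-i}$ given $\bF$. Hence $\bX_i$ is also independent of $\bX_{-i}$ given $(K_i,\bF)$. Both $K_i$ and $\bF$ are functions of $\Omega_\calU$, so conditioning on them does not change the channel law. We may therefore apply Lemmas \ref{lem:decouple} and \ref{lem:single} under these conditional distributions and then average. The conditional versions of $\bw$ and $c$ average to \eqref{eq:wc}, and both $G_i$ and $(x,y)\mapsto\sqrt{xy}$ are concave. With $e_0:=C\sqrt{c|\bw|}$, we obtain
\begin{align}
(1-\varepsilon)\log M_i-\delta-\log2
&\le I(K_i;\bY|\bF)\label{eq:c1}\\
&\le I(K_i;\tY|\bF)+e_0\label{eq:c2}\\
&\le D(P_{\tY|K_i\bF}\|P_0^n|P_{K_i\bF})+e_0\label{eq:c3}\\
&\le G_i(w_i)+D(P_{\tZ|K_i\bF}\|Q_0^n|P_{K_i\bF})+e_0\label{eq:c4}\\
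&\le G_i(w_i)+\sigma+2e_0.\label{eq:c5}
\end{align}
Here \eqref{eq:c1} uses Fano's inequality and the independence of $\Omega_{\mathrm C}$ from $(K_i,\bY,\bF)$. Step \eqref{eq:c2} is \eqref{eq:decY} given $\bF$, with $J=K_i$. Step \eqref{eq:c3} adds the nonnegative term $D(P_{\tY|\bF}\|P_0^n|P_\bF)$. Step \eqref{eq:c4} is Lemma \ref{lem:single} given $(K_i,\bF)$. Step \eqref{eq:c5} is \eqref{eq:decZ} given $(K_i,\bF)$, followed by \eqref{eq:condcov}. Since $c\le C\sigma$, every protocol satisfies
\begin{align}
(1-\varepsilon)\log M_i\le G_i(w_i)+C\sqrt{\sigma|\bw|}+2\sigma+\log2,\quad i\in\calU.\label{eq:finite}
\end{align}

Let $R_\calU$ be $\varepsilon$-achievable. Put $s_n:=\sqrt{n\tau_n}$ and $\blam_n:=\bw_n/s_n$, where $\bw_n$ is the expected composition of the $n$-th protocol. We have $s_n\to\infty$, $\tau_n=o(n)$ and $\delta_n+\tau_n=o(s_n)$. Thus \eqref{eq:structure} gives $\limsup_n\chi(\blam_n)\le2$. By Claim ii) of Lemma \ref{lem:basic}, $\blam_n$ is bounded, so a subsequence converges to some $\blam$ with $\chi(\blam)\le2$. Divide \eqref{eq:finite} by $s_n$ and pass to the limit along this subsequence. Homogeneity and upper semicontinuity of $G_i$ yield $(1-\varepsilon)R_i\le G_i(\lambda_i)$ for all $i$. By Claim iv) of Lemma \ref{lem:basic}, $\csk(\varepsilon)\subseteq(1-\varepsilon)^{-1}\calR^*$. This proves Theorem \ref{thm:main}.

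To justify Remark \ref{rem:def}, suppose that $\varepsilon_n,\delta_n,\tau_n\to0$ and that $n\tau_n$ is bounded along a subsequence. Along it, $\bw_n$ is bounded by \eqref{eq:structure}, and so $\log M_{i,n}$ is bounded by \eqref{eq:finite}. Hence $\log M_{i,n}=\omega(\log n)$ forces $n\tau_n\to\infty$.

\section{Conclusion}\label{sec:conc}
Under (A1)--(A3), we have determined the CSK capacity region of a discrete memoryless MAC with a silent receiver, at every average error probability below one. This closes the gap left in \cite{ZZZ}. The earlier inner bound lacks a prefix channel. When the idle outputs are independent, the earlier outer bound describes a receiver who may speak after the transmission.

Some cases remain open. If Charlie speaks between channel uses, the inputs need not be independent given the public messages, and Lemma \ref{lem:structure} no longer applies. We have also not treated the case in which both $\varepsilon$ and $\tau$ stay positive, a final discussion with dependent idle outputs, or continuous alphabets.

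\appendices
\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}
\emph{Claim i).} Put $Q_{i,0}=Q_0$. The vector $W_{Z|X_\calU=x}-Q_0-\sum_i(Q_{i,x_i}-Q_0)$ vanishes unless $x$ is a collision, and its $\ell_1$ norm is at most $2(m+1)$. Averaging over $x$ gives the first bound. For independent inputs, $q\le\sum_{i<j}|p_i||p_j|\le|\bp|^2/2$.

\emph{Claim ii).} By (A2) and compactness, $\mu_1:=\min_{\brho\in\calP(\calA)}\|\zeta_{\brho}\|_1>0$. By the Cauchy--Schwarz inequality, $\sqrt{\chi(\blam)}\ge\|\zeta_{\blam}\|_1\ge\mu_1|\blam|$. For independent inputs, Claim i) gives $\|P_Z-Q_0\|_1\ge\mu_1|\bp|-(m+1)|\bp|^2$. This is at least $\mu_1|\bp|/2$ when $|\bp|<\mu_1/(2m+2)$. The remaining $\bp$ form a compact set, on which $\|P_Z-Q_0\|_1/|\bp|$ is continuous, and positive by (A3).

\emph{Claim iii).} Nonnegativity, homogeneity and superadditivity are immediate from \eqref{eq:G}, and the last two give concavity. Since $D\le\chi^2$, (A1) gives $|g_i(p)|\le C|p|^2$. Therefore $h(q,r):=g_i(rq)/r$, with $h(q,0):=0$, is continuous on $\calP(\calA_i)\times[0,1]$. Let $\mathcal K$ be the convex hull of the points $(q,h(q,r))$. It is compact and does not contain the origin.

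Consider the pairs $(\lambda_i,y)$ such that $y$ is the value of a family that is feasible for $\lambda_i$ in \eqref{eq:G}. A term with $p_v=rq\ne0$ contributes $\beta_vr\,(q,h(q,r))$ to this pair, and the slack $\lambda_i-\sum_v\beta_vp_v$ contributes a nonnegative multiple of some $(q,h(q,0))$. So these pairs form exactly the cone generated by $\mathcal K$. This cone is closed, and $|y|\le C|\lambda_i|$ on it. It follows that the supremum is finite and attained, and that $G_i$ is upper semicontinuous.

Fix the nonzero points $p_v$ of an optimal family. Optimizing their weights is a bounded linear program with $|\calA_i|$ constraints besides nonnegativity, so some optimum has at most $|\calA_i|$ nonzero weights. Finally, a slack $\lambda'$ can be removed by adding the term $(\beta,p)=(1/\theta,\theta\lambda')$. This changes the value by $O(\theta)$ as $\theta\to0$.

\emph{Claim iv).} We have $\chi(\blam)\le2$ if and only if $\blam=r\brho$ with $\brho\in\calP(\calA)$ and $0\le r\le\kappa(\brho)$. Homogeneity and nonnegativity of $G_i$ now give \eqref{eq:Rlam}. The set $\{\blam:\chi(\blam)\le2\}$ is convex, and it is compact by Claim ii). Concavity and upper semicontinuity of $G_i$ then make $\calR^*$ convex and compact. The same argument applies to the linear functions $\bar G_i$.

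\section{Proof of Corollary \ref{cor:binary}}\label{app:cor}
Since $g_i(p)/p\to0$ as $p\to0$, we have $\Gamma_i\ge\{g_i(1)\}^+$. The bound $g_i(p)\le p\Gamma_i$ gives $G_i(\lambda)\le\lambda\Gamma_i$, and families with one term give the reverse inequality. This proves the formula for $\csk$.

The three regions being compared have the same form and differ only in the coefficient of $\rho_i\kappa(\brho)$. In each, the largest value of $R_i$ is that coefficient times $\max_{\brho}\rho_i\kappa(\brho)\in(0,\infty)$. Two of the regions are therefore equal if and only if all their coefficients are equal.

For Claim i), $\Gamma_i=\{g_i(1)\}^+$ holds if and only if $\Gamma_i=0$ or $\Gamma_i=g_i(1)$. The first case means that $g_i\le0$. The second means that $pg_i(1)-g_i(p)\ge0$ for all $p$. For $X_i\sim\mathrm{Bern}(p)$, this difference equals $I(X_i;Y|X_{-i}=0)-I(X_i;Z|X_{-i}=0)$.

For Claim ii), let $P_i\ne P_0$. By (A2), $Q_i\ne Q_0$. Convexity of relative entropy then gives $g_i(p)/p<D(P_i\|P_0)$ for $p\in(0,1]$. The function $g_i(p)/p$ extends continuously to $[0,1]$ with value $0$ at $0$. Hence $\Gamma_i<D(P_i\|P_0)$.

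\section{Proof of Lemma \ref{lem:process}}\label{app:process}
\emph{Claim i).} The inputs are independent with marginals $\alpha\blam$. By Lemma \ref{lem:basic},
\begin{align}
Q_Z=Q_0+\alpha\zeta_{\blam}+O(\alpha^2),\label{eq:QZ}
\end{align}
and the claim follows from Taylor's formula.

\emph{Claim ii).} Fix $\theta\in(0,\frac12]$. Then
\begin{align}
\big(\bbE e^{-\theta\imath_i}\big)^{1/n}=1+\sum_vQ_{V_i}(v)\Big(\sum_yQ_{Y|V_i}(y|v)^{1-\theta}Q_Y(y)^\theta-1\Big).
\end{align}
For $v=0$, both distributions in the inner sum are within $O(\alpha)$ of $P_0$. The first-order terms sum to zero, so the bracket is $O(\alpha^2)$. For $v\in\calV_i$, we have $Q_{Y|V_i=v}\to P_{i,p_{i,v}}$ and $Q_Y\to P_0$. The right side thus equals $1+\alpha(\psi(-\theta)+o(1))$, where
\begin{align}
\psi(s):=\sum_{v\in\calV_i}\beta_{i,v}\Big(\sum_yP_{i,p_{i,v}}(y)^{1+s}P_0(y)^{-s}-1\Big).
\end{align}
Markov's inequality gives
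\begin{align}
\Pr\{\imath_i\le(d_i^Y-\eta)n\alpha\}\le\exp\big\{n\alpha\big(\theta(d_i^Y-\eta)+\psi(-\theta)+o(1)\big)\big\}.\label{eq:chernoff}
\end{align}
Since $\psi(0)=0$ and $\psi'(0)=d_i^Y$, we have $\theta(d_i^Y-\eta)+\psi(-\theta)<0$ for small $\theta$.

For $\jmath_i$, expand $(\bbE e^{\theta\jmath_i})^{1/n}-1$ in the same way as a sum over $v_\calU$. By the preceding calculation, the terms with $v_{-i}=0$ contribute $\alpha(\varphi(\theta)+o(1))$, where $\varphi$ is $\psi$ with $(Q_{i,p},Q_0)$ in place of $(P_{i,p},P_0)$. For the other terms, use $Q_{Z|V_\calU}(z|v_\calU)\le Q_{Z|V_{-i}}(z|v_{-i})/Q_{V_i}(v_i)$. They contribute at most
\begin{align}
\Pr\{V_{-i}\ne0\}\Big(\sum_vQ_{V_i}(v)^{1-\theta}-1\Big)=O(\alpha^{2-\theta})=o(\alpha).
\end{align}
Since $\varphi(0)=0$ and $\varphi'(0)=d_i^Z$, Markov's inequality with small $\theta$ gives the second bound.

\emph{Claim iii).} Let $\Lambda:=Q_Z^n(\bZ)/Q_0^n(\bZ)$ with $\bZ\sim Q_0^n$. Then $\bbE\Lambda=1$. For $j=2,3,4$, \eqref{eq:QZ} and $n\alpha^2\to0$ give
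\begin{align}
\bbE\Lambda^j=\Big(1+\tbinom j2\alpha^2\chi(\blam)+O(\alpha^3)\Big)^n=1+\tbinom j2n\alpha^2\chi(\blam)+o(n\alpha^2).
\end{align}
Thus $\bbE(\Lambda-1)^2=(\chi(\blam)+o(1))n\alpha^2$. In the fourth central moment the coefficient of $n\alpha^2\chi(\blam)$ is $6-4\cdot3+6=0$, so $\bbE(\Lambda-1)^4=o(n\alpha^2)$. By the Cauchy--Schwarz inequality, $\bbE|\Lambda-1|^3=o(n\alpha^2)$. The divergence in the claim is $\bbE[(1+u)\log(1+u)]$ with $u=\pi(\Lambda-1)$. It remains to apply $(1+u)\log(1+u)\le u+u^2/2+|u|^3$, which holds for $u\ge-1$.

\section{Proof of Lemma \ref{lem:code}}\label{app:code}
Draw all codewords independently, those of user $i$ from $\nu_i:=Q_{V_i}^n$.

\emph{Reliability.} If $M_i=1$, there is nothing to decode. Otherwise $M_iN_i\le4e^{(d_i^Y-2\eta)n\alpha}$, and Charlie looks for the unique index pair of user $i$ whose codeword has $\imath_i>\gamma:=(d_i^Y-\eta)n\alpha$ with $\bY$. Averaged over the codebooks, the transmitted codewords and $\bY$ follow the covert process. Every other codeword of user $i$ is independent of $\bY$, and so passes the test with probability at most $e^{-\gamma}$. By Lemma \ref{lem:process}, the expected error probability for user $i$ is at most $e^{-\xi n\alpha}+4e^{-\eta n\alpha}$.

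\emph{Resolvability.} We use the one-shot soft-covering bound \cite{Hayashi}, \cite[Section VII]{Cuff}. For any distribution $P_{AB}$ on finite sets, independent samples $A_1,\dots,A_N\sim P_A$ and any real $\gamma$,
\begin{align}
\bbE\,\bbV\Big(\frac1N\sum_{j=1}^NP_{B|A=A_j},P_B\Big)\le P_{AB}\Big\{\log\frac{P_{B|A}(B|A)}{P_B(B)}>\gamma\Big\}+\frac12\sqrt{\frac{e^\gamma}N}.\label{eq:soft}
\end{align}
Fix the keys $k_\calU$, and let $\hat\nu_i$ be the empirical distribution of the $N_i$ codewords with key $k_i$. Let $\Phi_i$ be the distribution of $\bZ$ when $\bV_\calU\sim\hat\nu_1\times\dots\times\hat\nu_i\times\nu_{i+1}\times\dots\times\nu_m$. Then $\Phi_0=Q_Z^n$ and $\Phi_m=\tilde P_{\bZ|K_\calU=k_\calU}$.

The distance $\bbV(\Phi_i,\Phi_{i-1})$ is at most the distance between the corresponding joint distributions of $(\bV_{-i},\bZ)$. The latter is linear in the common marginal of $\bV_{-i}$. This marginal is independent of $\hat\nu_i$ and has mean $\prod_{j\ne i}\nu_j$. Hence $\bbE\,\bbV(\Phi_i,\Phi_{i-1})$ is bounded by the left side of \eqref{eq:soft} with $N=N_i$, $A=\bV_i$ and $B=(\bV_{-i},\bZ)$, taken under the covert process. The information density of this pair is $\jmath_i$. Taking $\gamma=(d_i^Z+\eta)n\alpha$ gives
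\begin{align}
\bbE\,\bbV(\Phi_i,\Phi_{i-1})\le e^{-\xi n\alpha}+\tfrac12e^{-\eta n\alpha/2}.
\end{align}
Sum over $i$, average over the keys and add the reliability bound. For large $n$, some realization of the codebooks satisfies
\begin{align}
\tilde P\{\hat K_\calU\ne K_\calU\}+\bbV\big(\tilde P_{K_\calU\bZ},P^{\mathrm U}_{K_\calU}\times Q_Z^n\big)\le e^{-\xi n\alpha}.\label{eq:good}
\end{align}

\emph{Passing to relative entropy.} Let $P,P'\in\calP(\calZ^n)$ and $u=\bbV(P,P')$. A maximal coupling and Fano's inequality give $|H(P)-H(P')|\le un\log|\calZ|+H_b(u)$. For large $n$, both $Q=Q_0$ and $Q=Q_Z$ have all entries at least $\frac12\min_zQ_0(z)$. For these $Q$,
\begin{align}
|D(P\|Q^n)-D(P'\|Q^n)|\le Cn\sqrt u.\label{eq:cont}
\end{align}
By \eqref{eq:good}, \eqref{eq:cont} with $Q=Q_Z$, and Jensen's inequality,
\[
I_{\tilde P}(K_\calU;\bZ)\le D(\tilde P_{\bZ|K_\calU}\|Q_Z^n|P^{\mathrm U}_{K_\calU})\le Cne^{-\xi n\alpha/2}.
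\]
The two mixtures in \eqref{eq:codecov} are at distance at most $e^{-\xi n\alpha}$. By \eqref{eq:cont} with $Q=Q_0$, their divergences differ by at most $Cne^{-\xi n\alpha/2}$. Since $n\alpha=\omega(\log n)$, the factor $Cn$ is absorbed by decreasing $\xi$.

\section{Proofs of Lemmas \ref{lem:structure}--\ref{lem:single}}\label{app:converse}
\subsection{Proof of Lemma \ref{lem:structure}}
The event $\{\bF=\mathbf f\}$ says that each user, when shown the messages of $\mathbf f$ before time $t$, sends its own message of $\mathbf f$ at time $t$, for every $t$. It is therefore an intersection of $m$ events, the $i$-th of which depends only on $\Omega_i$. This proves conditional independence.

Given $\bF$, the output $Z_t$ is thus produced by independent inputs. Call their marginals $\bp_t(\bF)$. By \eqref{eq:split}, or its analogue with a final discussion, $I(\bF;\bZ)\le\delta$. Superadditivity of relative entropy with respect to a product distribution, Pinsker's inequality and Lemma \ref{lem:basic} give
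\begin{align}
\sigma\ge D(P_{\bZ|\bF}\|Q_0^n|P_\bF)\ge\sum_tD(P_{Z_t|\bF}\|Q_0|P_\bF)\ge\frac{\mu_0^2}2\sum_t\bbE|\bp_t(\bF)|^2\ge\mu_0^2c.
\end{align}

Next, let $\bar Q:=\frac1n\sum_tP_{Z_t}$. As in \cite{WWZ,Bloch}, superadditivity and convexity give $D(\bar Q\|Q_0)\le\tau/n$. By Pinsker's inequality, $\max_z\bar Q(z)/Q_0(z)\le1+C\sqrt{\tau/n}$. Taylor's formula gives $x\log x-x+1\ge(x-1)^2/(2\max\{1,x\})$ for $x\ge0$, and so
\begin{align}
\chi^2(\bar Q\|Q_0)\le\big(1+C\sqrt{\tau/n}\big)\frac{2\tau}n.
\end{align}
Summing Claim i) of Lemma \ref{lem:basic} over $t$ gives $\|n(\bar Q-Q_0)-\zeta_\bw\|_1\le2(m+1)c$. The bound on $\chi(\bw)$ follows from the triangle inequality for the norm $f\mapsto(\sum_zf(z)^2/Q_0(z))^{1/2}$.

\subsection{Proof of Lemma \ref{lem:decouple}}
Let $r_t:=\Pr\{X_{i,t}\ne0\}$ and $u_t:=\Pr\{X_{-i,t}\ne0\}$. Both $\sum_tr_t$ and $\sum_tu_t$ are at most $|\bw|$, and $\sum_tr_tu_t\le c$ by independence. The Cauchy--Schwarz inequality gives
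\begin{align}
\sum_tu_t\sqrt{r_t}\le\sqrt{c|\bw|},\qquad\sum_tr_t\sqrt{u_t}\le\sqrt{c|\bw|}.\label{eq:CS}
\end{align}

Set $E_t:=X_{i,t}$ if $X_{-i,t}\ne0$, and $E_t:=0$ otherwise. Then
\begin{align}
H(\mathbf E|\bX_{-i})\le\sum_tu_tH(X_{i,t})\le\sum_tu_t\big(H_b(r_t)+r_t\log|\calA_i|\big)\le C\sqrt{c|\bw|}.
\end{align}
From $(\tY,\bX_{-i},\mathbf E)$ we can simulate a sequence that has the same joint distribution with $(J,\bX_\calU)$ as $\bY$. At times with $X_{-i,t}=0$, copy $\tilde Y_t$. At all other times the whole input is known, so draw a fresh channel output. By data processing,
\begin{align}
I(J;\bY,\bX_{-i})\le I(J;\tY,\bX_{-i},\mathbf E)\le I(J;\tY,\bX_{-i})+H(\mathbf E|\bX_{-i}).
\end{align}
Since $\bX_{-i}$ is independent of $(J,\tY)$, this proves \eqref{eq:decY}. The same argument for Willie's output, with $J=\bX_i$, gives
\begin{align}
I(\bX_i;\bZ)\le I(\bX_i;\tZ)+C\sqrt{c|\bw|}.\label{eq:IZ}
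\end{align}

Now condition on a value of $\bX_i$ with $X_{i,t}=a\ne0$. By independence, $Z_t$ has distribution $(1-u_t)Q_{i,a}+u_tQ'$ for some distribution $Q'$. The average of the divergences of the two components from $Q_0$ exceeds the divergence of the mixture by a mutual information, which is at most $H_b(u_t)$. Therefore
\begin{align}
D\big((1-u_t)Q_{i,a}+u_tQ'\,\|\,Q_0\big)\ge(1-u_t)D(Q_{i,a}\|Q_0)-H_b(u_t)\ge D(Q_{i,a}\|Q_0)-C\sqrt{u_t}.
\end{align}
Apply superadditivity, drop the nonnegative terms with $X_{i,t}=0$, and use \eqref{eq:CS}. This gives
\begin{align}
D(P_{\bZ|\bX_i}\|Q_0^n|P_{\bX_i})&\ge\sum_aw_i(a)D(Q_{i,a}\|Q_0)-C\sum_tr_t\sqrt{u_t}\nonumber\\
&\ge D(P_{\tZ|\bX_i}\|Q_0^n|P_{\bX_i})-C\sqrt{c|\bw|}.\label{eq:DZ}
\end{align}
We have $D(P_\bZ\|Q_0^n)=D(P_{\bZ|\bX_i}\|Q_0^n|P_{\bX_i})-I(\bX_i;\bZ)$, and likewise for $\tZ$. Subtracting \eqref{eq:IZ} from \eqref{eq:DZ} proves \eqref{eq:decZ}.

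\subsection{Proof of Lemma \ref{lem:single}}
For $0\le t\le n$, let $d_t$ be the divergence of the distribution of $(\tilde Y_1,\dots,\tilde Y_t,\tilde Z_{t+1},\dots,\tilde Z_n)$ from $P_0^t\times Q_0^{n-t}$. We must bound $d_n-d_0$.

Let $O_t:=(\tilde Y_1,\dots,\tilde Y_{t-1},\tilde Z_{t+1},\dots,\tilde Z_n)$, and let $p_{t,o}\in\Delta_i$ be the distribution of $X_{i,t}$ given $O_t=o$. The channel is memoryless, so given $O_t=o$ the outputs $\tilde Y_t$ and $\tilde Z_t$ have distributions $P_{i,p_{t,o}}$ and $Q_{i,p_{t,o}}$. Expand $d_t$ and $d_{t-1}$ by the chain rule, taking $O_t$ first. The terms for $O_t$ cancel, which leaves
\begin{align}
d_n-d_0=\sum_{t=1}^n(d_t-d_{t-1})=\sum_{t=1}^n\sum_oP_{O_t}(o)\,g_i(p_{t,o}).
\end{align}
Since $\sum_{t,o}P_{O_t}(o)p_{t,o}=w_i$, the right side is the value of a feasible family in \eqref{eq:G}. It is thus at most $G_i(w_i)$.

\section{Proof of Theorem \ref{thm:final}}\label{app:final}
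\subsection{Converse}
Let $A:=\Omega_i$ and $B:=(\Omega_{-i},\Omega_{\mathrm C},\bY)$. Each message of the final discussion is a function of the earlier messages and either $A$ or $B$. By the chain rule, conditioning on such a message does not increase the conditional mutual information between $A$ and $B$ \cite{Maurer,AC}. Using $H(K_i|\bF,\bF')\ge\log M_i-\delta$ and Fano's inequality,
\begin{align}
(1-\varepsilon)\log M_i-\delta-\log2\le I(K_i;\hat K_i|\bF,\bF')\le I(A;B|\bF,\bF')\le I(A;B|\bF).
\end{align}
Given $\bF$, the variables $\Omega_i$, $\Omega_{-i}$ and $\Omega_{\mathrm C}$ are independent, and $\bY$ depends on them only through the inputs. Thus, by \eqref{eq:decY} with $J=\bX_i$ and Lemma \ref{lem:structure},
\begin{align}
I(A;B|\bF)=I(\bX_i;\bY,\bX_{-i}|\bF)\le I(\bX_i;\tY|\bF)+C\sqrt{\sigma|\bw|}.
\end{align}
Moreover, $I(\bX_i;\tY|\bF)\le D(P_{\tY|\bX_i}\|P_0^n|P_{\bX_i})=\bar G_i(w_i)$. This proves \eqref{eq:finite} with $\bar G_i$ in place of $G_i$, and the limiting argument of Section \ref{sec:con} applies.

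\subsection{Achievability}
We first take $\varepsilon=0$. Fix $\blam$ with $\chi(\blam)<2$ and fix $\eta>0$. Let $\tau_n=1/\log n$, $\alpha=\sqrt{\tau_n/n}$ and $M_i=\lceil e^{(\bar G_i(\lambda_i)-2\eta)n\alpha}\rceil$.

\emph{Transmission.} All messages $F_{i,t}$ are fresh uniform symbols, and the first channel use is idle. Fix a surjection $\ell:\calF^m\to\calU$. For $t\ge2$, let $T_t:=\ell(F_{\calU,t-1})$, and put $\pi_i:=\Pr\{T_t=i\}>0$. If $T_t=i$, user $i$ sends each $a\in\calA_i$ with probability $\alpha\lambda_i(a)/\pi_i$ and sends $0$ otherwise, using fresh randomness. All other users send $0$. Then $Z_2,\dots,Z_n$ are independent with distribution $Q_0+\alpha\zeta_{\blam}$. So $L(\calC)\le\tau_n$ for large $n$.

\emph{Charlie's message.} We use Maurer's method of masking a codeword with the received sequence \cite{Maurer}. Partition $\mathbb Z_n$ into cells $\mathcal S_y$, $y\in\calY$, such that $P_0'(y):=|\mathcal S_y|/n$ is within $1/n$ of $P_0(y)$. The cells are nonempty for large $n$. Fix codebooks $b_{i,t}(k)\in\mathbb Z_n$, $k\in[M_i]$. Charlie draws independent uniform keys $\hat K_i$. For each $t\ge2$ he draws $U_t$ uniformly from $\mathcal S_{Y_t}$ and announces
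\begin{align}
F'_t:=U_t-b_{T_t,t}(\hat K_{T_t})\pmod n.
\end{align}

\emph{Reliability.} A user with $M_i=1$ has nothing to decode. Otherwise, for each candidate $k$ and each $t$ with $X_{i,t}\ne0$, user $i$ finds the index $Y_t(k)$ of the cell that contains $F'_t+b_{i,t}(k)$. The user outputs the unique $k$ for which
\begin{align}
\Sigma(k):=\sum_{t:\,X_{i,t}\ne0}\log\frac{P_{i,X_{i,t}}(Y_t(k))}{P_0'(Y_t(k))}>\gamma:=(\bar G_i(\lambda_i)-\eta)n\alpha,
\end{align}
and outputs $1$ if there is no unique such $k$. Here $\log0=-\infty$.

Draw the codebook entries independently and uniformly. For $k\ne\hat K_i$, the symbols $Y_t(k)$ are then independent with distribution $P_0'$, given $\bX_i$. So $\bbE e^{\Sigma(k)}=1$, and some wrong candidate passes with probability at most $(M_i-1)e^{-\gamma}\le e^{-\eta n\alpha}$. For $k=\hat K_i$ we have $Y_t(k)=Y_t$, and for $\theta\in(0,\frac12]$,
\begin{align}
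\bbE e^{-\theta\Sigma(\hat K_i)}=\bigg(1+\alpha\sum_a\lambda_i(a)\Big(\sum_yP_{i,a}(y)^{1-\theta}P_0'(y)^\theta-1\Big)\bigg)^{n-1}.
\end{align}
As in \eqref{eq:chernoff}, the correct key fails the test with probability at most $e^{-\xi n\alpha}$. We may therefore fix codebooks with $P_{\mathrm e}(\calC)\le e^{-\xi n\alpha}$ for large $n$.

\emph{Secrecy.} The triples $(F_{\calU,t-1},U_t,Z_t)$, $t\ge2$, are independent of one another and of $(\hat K_\calU,F_{\calU,n},Z_1)$. By the hypothesis on the idle channel, the distribution of $(Y_t,Z_t)$ given $F_{\calU,t-1}$ is $P_0\times Q_0+O(\alpha)$. Hence the conditional distribution of $(U_t,Z_t)$ has density $1+O(\alpha+1/n)=1+O(\alpha)$ with respect to $P^{\mathrm U}_{U_t}\times Q_0$. Its divergence from that distribution is $O(\alpha^2)$, since $D\le\chi^2$. The map $(\hat K_\calU,\bF,\mathbf U)\mapsto(\hat K_\calU,\bF,\bF')$ is a bijection, so
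\begin{align}
\hat S:=D\big(P_{\hat K_\calU\bF\bF'\bZ}\,\|\,P^{\mathrm U}_{\hat K_\calU\bF\bF'}\times Q_0^n\big)=O(n\alpha^2)\to0.
\end{align}
This divergence depends on the keys only through the term $-H(\hat K_\calU|\bF,\bF',\bZ)$. Replacing $\hat K_\calU$ by $K_\calU$ increases it by at most $H(\hat K_\calU|K_\calU)$. By Fano's inequality,
\begin{align}
S(\calC)+L(\calC)=D\big(P_{K_\calU\bF\bF'\bZ}\,\|\,P^{\mathrm U}_{K_\calU\bF\bF'}\times Q_0^n\big)
\le\hat S+H_b(P_{\mathrm e}(\calC))+P_{\mathrm e}(\calC)\sum_i\log M_i\to0.\label{eq:SL}
\end{align}
Letting $\eta\to0$ and using Claim iv) of Lemma \ref{lem:basic} gives $\calR_{\mathrm{out}}\subseteq\csk'(0)$.

For $\varepsilon>0$, toss the public coin of Section \ref{sec:scheme} during $r$ idle channel uses. With probability $\pi$, run the above protocol with length $n-r$ and $\alpha=\pi^{-1}\sqrt{\tau_n/n}$. Otherwise the users stay idle, and all keys and remaining messages are independent and uniform. The error probability is at most $1-\pi+o(1)$. The proof of Claim iii) of Lemma \ref{lem:process} uses only \eqref{eq:QZ}, so it gives $L(\calC)\le\tau_n$ for large $n$. By the chain rule, $S(\calC)+L(\calC)$ is $\pi$ times the corresponding quantity in \eqref{eq:SL}, and tends to zero. All rates are multiplied by $1/\pi$. Letting $\pi\to1-\varepsilon$ completes the proof.

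\end{document}
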